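# A Dilute Hopfield Model with Linear Storage Capacity and No Spurious Valleys of Extensive Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Hopfield model on a complete or random graph, extensive energy barriers surround both the stored patterns and certain mixtures of them. We ask whether the choice of graph alone can prevent this. For mean degrees $pN$ with $\ln N\ll pN\ll N$ we give an explicit graph, independent of the patterns, on which the Hebb rule stores $m\le\alpha_c pN$ random patterns behind barriers of height $\varepsilon N$. From every configuration, a path along which the energy rises by only $o(N)$ leads to within distance $\delta N$ of a pattern or its negative. Here $\delta$ is any small fixed number and $\alpha_c$ is a very small multiple of $\delta^2$. At low temperature the Metropolis dynamics finds a memory from any initial state in time $e^{o(N)}$ and keeps it for an exponentially long time. The graph has hubs; for $m=o(pN)$ the statements about the energy also hold on a nearly regular graph. If all degrees are of order $N$, spurious valleys always occur for $m\ge3$ and small $m/N$.

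**KEY WORDS:** Hopfield model; bond dilution; spurious memories; energy barriers; metastability.

## 1. INTRODUCTION

An associative memory should retain the patterns it has been given, and it should retain nothing else. The Hopfield model [6] meets the first requirement. Let $\xi^1,\dots,\xi^m$ be independent uniform elements of $\{-1,1\}^N$. Let $(\varepsilon_{ij})$ be the symmetric adjacency matrix of a graph of density $p=N^{-2}\sum_{i,j}\varepsilon_{ij}$, and put

$$H(\sigma)=-\frac1{pN}\sum_{i,j=1}^N\sum_{\mu=1}^m\varepsilon_{ij}\,\xi_i^\mu\xi_j^\mu\,\sigma_i\sigma_j. \tag{1.1}$$

For the complete graph, Newman [16] proved that each pattern is surrounded by an energy barrier of height proportional to $N$ when $m/N$ is small. Bovier and Gayrard [2] obtained the same result for $m\le\alpha_cpN$ on the Erdős–Rényi graph with $p\ge c(\ln N/N)^{1/2}$. Löwe and Vermet [13] treated $p$ down to the order $\ln N/N$. Error correction on other graphs is studied in [8, 14].

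The second requirement fails. Amit *et al.* [1] found that mixtures such as $\operatorname{sign}(\xi^1+\xi^2+\xi^3)$ are memorized as well. They too lie behind extensive barriers, both on the complete graph [16] and, by Theorem 2 of [2], on the random graph. Gayrard [5] has constructed large families of such mixed memories and shown that they persist under higher-order interactions. When $m$ is proportional to $N$, the replica method also predicts spin-glass states [1]. The usual remedies are to raise the temperature, which removes the mixtures for finite $m$ at the price of retrieval errors [1], or to alter the synaptic weights by "unlearning" [3, 7].

The Hamiltonian (1.1) contains another object that we are free to choose. The two theorems of [2] say that random dilution preserves true and false memories alike. *Is there a dilution, fixed before the patterns are known, which preserves only the true ones and still has a capacity proportional to $pN$?*

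We show that there is. The closest earlier work known to us is that of Pradhan *et al.* [18]. They observed numerically, for a small number of patterns, that a moderately modular graph enlarges the basins of attraction of the patterns. We know of no earlier theorem that excludes spurious valleys of (1.1) at linear load on any graph.

We first fix some notation. Write $\xi_i=(\xi_i^1,\dots,\xi_i^m)$, and let $\langle\cdot,\cdot\rangle$, $|\cdot|$ and $|\cdot|_\infty$ denote the scalar product, the Euclidean norm and the maximum norm. The patterns and their negatives are indexed by $A=\{\pm e_1,\dots,\pm e_m\}\subset\mathbb R^m$, through $\xi_i^a=\langle a,\xi_i\rangle$. Let $d$ be the Hamming distance. A *path* is a sequence of configurations in which consecutive terms are at distance one. As in [2, 16], let

$$h(\sigma,\delta)=\min\{H(\sigma'):d(\sigma,\sigma')=[\delta N]\}.$$

There is a *barrier* of height $\varepsilon N$ and radius $\delta$ around $\sigma$ if $h(\sigma,\delta)\ge H(\sigma)+\varepsilon N$. The bottom of the valley of $\xi^a$ is the set

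$$U^a=\{\sigma:\ d(\sigma,\xi^a)\le\delta N/2,\quad H(\sigma)\le h(\xi^a,\delta)-\varepsilon N\}. \tag{1.2}$$

Our graph $G_{n,K}$ consists of $n$ *modules*. Module $\ell$ has a set $W_\ell$ of $K$ *hubs* and a set $V_\ell$ of $R=1000nK$ *leaves*, so that $N=n(K+R)$. The edges are as follows.

- Each leaf is joined to the hubs of its own module.
- All hubs of the network are joined to one another. We put $\varepsilon_{ii}=1$ for hubs, which only adds a constant to $H$.

With $\kappa=nK/2R=1/2000$ we have

$$pN^2=2nKR(1+\kappa). \tag{1.3}$$

Limits are taken with

$$n\to\infty,\qquad K/\ln N\to\infty. \tag{1.4}$$

Since $pN\asymp K$ and $p\asymp n^{-2}$, this covers every order of magnitude $\ln N/N\ll p\ll1$. We put

$$\theta=\left(\frac{\ln K}{K}+\frac{\ln n}{n}\right)^{1/2},$$

which tends to zero. The letter $C$ denotes numerical constants and $C_\delta$ constants depending only on $\delta$. Both may change from line to line.

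**Theorem 1.** There are numerical constants $c_1,c_2>0$ with the following property. Fix $0<\delta\le1/5$, and let $\alpha_c=c_1\delta^2$ and $\varepsilon=c_2\delta$. Consider (1.1) on $G_{n,K}$ with $m\le\alpha_cpN$. Then, with probability tending to one in the limit (1.4):

(i) For every $a\in A$ there is a barrier of height $\varepsilon N$ and radius $\delta$ around $\xi^a$.

(ii) For every configuration $\sigma$, and every $a\in A$ that maximizes the overlap of $\xi^a$ with $\sigma$ on the hubs, there is a path from $\sigma$ to $U^a$ along which

$$H\le H(\sigma)+C_\delta\theta N. \tag{1.5}$$

**Remark.** If $\sigma$ is farther than $(\delta+\delta')N$ from all the $\xi^a$, the path in (ii) crosses the sphere of radius $\delta'N$ around $\sigma$. Hence $h(\sigma,\delta')\le H(\sigma)+o(N)$. This applies simultaneously to mixtures, to spin-glass states, and to states in which different modules recall different patterns. No classification of the local minima is needed.

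The theorem has a dynamical counterpart at fixed positive temperature. In the Metropolis dynamics, the configuration $\sigma$ jumps to each neighbor $\sigma'$ at rate $\min\{1,e^{-\beta(H(\sigma')-H(\sigma))}\}$.

**Theorem 2.** There is a numerical constant $c_3$ such that, under the hypotheses of Theorem 1 and for any fixed $\beta\ge c_3/\delta$, the patterns have the following properties with probability tending to one.

(i) From every initial state, the dynamics enters $\bigcup_aU^a$ before time $\exp(C_\delta\beta\theta N)$, with probability at least $1-e^{-N}$.

(ii) From every initial state in $U^a$, it stays within distance $\delta N$ of $\xi^a$ up to time $\exp(\beta\varepsilon N/2)$, with probability at least $1-e^{-N}$.

**Remark.** We do not exclude traps of depth $o(N)$, nor further structure inside the valley of a pattern. The constants have not been optimized, and our $\alpha_c$ is many orders of magnitude below the value $0.027$ of [2].

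The mechanism is the following. A mixture is stable on the complete graph because no small set of neurons gains by leaving it. On $G_{n,K}$ a whole module can change its state at the cost $O(N/n)=o(N)$. In the weak field of the other modules it always prefers a state close to a pure pattern. This resembles the way in which nucleation removes metastable branches in Kac models [12] and in spatially coupled codes [11]. At linear load, however, the crosstalk between patterns shifts energies by amounts of order $N$. The main point is to show that, up to $o(N)$, the *same* pattern is nevertheless the best choice for all modules.

Section 2 proves Theorem 1, assuming this statement (Proposition 4), and Section 3 proves the proposition. Section 4 treats the dynamics. Section 5 gives a version of Theorem 1 for nearly regular graphs and shows that the theorem cannot hold when all degrees are of order $N$.

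## 2. PROOF OF THEOREM 1

Throughout, $N$ is large. Introduce the overlap vectors

$$x_\ell=\frac1K\sum_{i\in W_\ell}\sigma_i\xi_i,\qquad y_\ell=\frac1R\sum_{i\in V_\ell}\sigma_i\xi_i,$$

and their averages $\bar x,\bar y$ over $\ell$. By (1.3),

$$H=-\frac{N}{1+\kappa}F,\qquad F(\sigma)=\frac1n\sum_{\ell=1}^n\langle x_\ell,y_\ell\rangle+\kappa|\bar x|^2. \tag{2.1}$$

Thus each module is a bidirectional memory in the sense of [10], and the modules interact only through $\bar x$. Let $X_\ell$ be the set of possible values of $x_\ell$. We locate these sets with a standard uniform law of large numbers.

**Lemma 1.** Let $\varphi:\mathbb R\to\mathbb R$ be 1-Lipschitz and let $S$ be a set of neurons. With probability at least $1-2N^{-2}$,

$$\sup_{|u|\le2}\Big|\frac1{|S|}\sum_{i\in S}\varphi(\langle u,\xi_i\rangle)-\mathbb E\varphi(\langle u,\xi_1\rangle)\Big|\le C\Big(\frac{m+\ln N}{|S|}\Big)^{1/2}. \tag{2.2}$$

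*Proof.* The variable $\varphi(\langle u,\xi_i\rangle)-\varphi(\langle u',\xi_i\rangle)$ is bounded in modulus by $|\langle u-u',\xi_i\rangle|$. Its sub-Gaussian norm is therefore at most $C|u-u'|$. So the centered process in (2.2) has increments of sub-Gaussian norm at most $L|u-u'|$, with $L=C|S|^{-1/2}$, and it vanishes at $u=0$.

By Dudley's inequality [20, Theorem 8.1.6], the oscillation of such a process on a ball of radius 2 in $\mathbb R^m$ is at most $CL(\sqrt m+s)$, with probability at least $1-2e^{-s^2}$. Take $s^2=2\ln N$. ∎

Let $\eta\in(0,10^{-4}]$ be a constant, to be fixed in (2.9). Define

$$\Phi(u)=\mathbb E|\langle u,\xi_1\rangle|,\qquad Z=\{x\in[-1,1]^m:\ \langle u,x\rangle\le\Phi(u)+\eta|u|\ \text{ for all }u\}.$$

The set $Z$ is convex and deterministic, and $|u|_\infty\le\Phi(u)\le|u|$.

Let $\mathcal G$ be the event that (2.2) holds with $\varphi=|\cdot|$ for all the sets $W_\ell$ and $V_\ell$. Its probability tends to one. Take $\alpha_c$ to be a sufficiently small numerical multiple of $\eta^2$. As $pN\le3K$, we then have $m\le K$. Moreover, the right side of (2.2) is at most $\eta$ for $S=W_\ell$, and at most $Cn^{-1/2}\le\eta$ for $S=V_\ell$. Since $\langle u,\sigma_i\xi_i\rangle\le|\langle u,\xi_i\rangle|$, on $\mathcal G$ every configuration satisfies

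$$x_\ell,\ y_\ell,\ \bar x,\ \bar y\in Z. \tag{2.3}$$

Also, for $|x|\le2$, maximization over the leaves of a module gives

$$\Big|\max_{y_\ell}\langle x,y_\ell\rangle-\Phi(x)\Big|\le Cn^{-1/2}. \tag{2.4}$$

A point $a\in A$ is *nearest* to $x$ in the Euclidean distance exactly when it maximizes $\langle a,x\rangle$, that is, when $\langle a,x\rangle=|x|_\infty$. The next lemma says that the only long vectors in $Z$ are those close to $A$. It is a form of the Friedgut–Kalai–Naor theorem [4]; sharper versions of (2.6) are found in [9].

**Lemma 2.** Let $\lambda=1/50$, $x\in Z$, $a\in A$ and $t=1-\langle a,x\rangle$. Then $|x|\le1+\eta$ and $|x-a|^2\le2t+3\eta$. If $t\le1/4$, then $a$ is the unique point of $A$ nearest to $x$. Whenever $a$ is nearest to $x$,

$$\Phi(x)\le1-\lambda t+\eta,\qquad |x|^2\le1-\lambda t+3\eta. \tag{2.5}$$

*Proof.* The choice $u=x$ in the definition of $Z$ gives $|x|^2\le\Phi(x)+\eta|x|$. Hence $|x|\le1+\eta$, and expanding $|x-a|^2$ gives the second bound. Since $2(3/4)^2>(1+\eta)^2$, at most one coordinate of $x$ has modulus at least $3/4$. This proves the uniqueness statement.

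Both bounds in (2.5) now follow from

$$\Phi(u)\le(1-\lambda)|u|+\lambda|u|_\infty. \tag{2.6}$$

To prove (2.6), let $|u|=1$, $S=\langle u,\xi_1\rangle$ and $Y=S^2-1$. Then

$$\mathbb EY^2=2\Big(1-\sum_\mu u_\mu^4\Big)\ge2(1-|u|_\infty),\qquad \|S\|_4\le3^{1/4}\le\tfrac43.$$

Bonami's inequality for polynomials of degree two in independent signs [17, Chapter 9] gives $\|Y\|_4\le3\|Y\|_2$. By Hölder's inequality,

$$\|Y\|_2^2\le\big\||S|-1\big\|_2\,\big\||S|+1\big\|_4\,\|Y\|_4\le7\,\big\||S|-1\big\|_2\,\|Y\|_2.$$

Since $\mathbb E(|S|-1)^2=2(1-\Phi(u))$, we obtain $1-\Phi(u)\ge(1-|u|_\infty)/49$. ∎

Put $\Delta(\sigma)=1+\kappa-F(\sigma)$. Configurations with small $\Delta$ are close to a pattern.

**Lemma 3.** There is a numerical constant $C_1\ge1$, independent of $\eta$, such that on $\mathcal G$, for every $\sigma$ and every $a$ nearest to $\bar x(\sigma)$,

$$d(\sigma,\xi^a)\le C_1(\Delta(\sigma)+5\eta)N. \tag{2.7}$$

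*Proof.* Write $2\langle x_\ell,y_\ell\rangle=|x_\ell|^2+|y_\ell|^2-|x_\ell-y_\ell|^2$ and apply (2.5) to $x_\ell$, $y_\ell$ and $\bar x$. This gives

$$\Delta+4\eta\ge\frac1{2n}\sum_\ell\Big[\lambda(1-|y_\ell|_\infty)+|x_\ell-y_\ell|^2\Big]+\kappa\lambda(1-\langle a,\bar x\rangle), \tag{2.8}$$

where all terms on the right are nonnegative.

If $a$ is nearest to $y_\ell$, then $1-\langle a,y_\ell\rangle=1-|y_\ell|_\infty$. Otherwise Lemma 2 gives $1/4<1-\langle a,y_\ell\rangle\le|y_\ell-a|$. In both cases

$$\begin{aligned}1-\langle a,y_\ell\rangle&\le1-|y_\ell|_\infty+4|y_\ell-a|^2\\&\le1-|y_\ell|_\infty+8|x_\ell-y_\ell|^2+16(1-\langle a,x_\ell\rangle)+24\eta.\end{aligned}$$

Average over $\ell$ and use (2.8). Both $1-\langle a,\bar x\rangle$ and $1-\langle a,\bar y\rangle$ are then at most $C(\Delta+5\eta)$. Finally, $2d(\sigma,\xi^a)/N$ is a convex combination of these two numbers. ∎

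We now fix

$$\eta=\frac{\delta}{10^4C_1},\qquad\varepsilon=1000\eta,\qquad t_j=10^{-j}+400\eta. \tag{2.9}$$

Let $k$ be the least positive integer with $t_k\le500\eta$. It depends only on $\delta$. Let $T_0$ be the set of all configurations. For $j\ge1$ put $T_j=\bigcup_aT_j^a$, where

$$T_j^a=\Big\{\sigma:\ \langle a,x_\ell\rangle\ge1-t_j\text{ for all }\ell,\quad\frac1n\sum_\ell\langle x_\ell,y_\ell\rangle\ge1-2t_j\Big\}.$$

For $j\ge1$ we have $t_j<1/4$. So on $\mathcal G$, if $\sigma\in T_j^a$, then $a$ is the unique point nearest to $\bar x(\sigma)$.

*Proof of Theorem 1(i).* We work on $\mathcal G$. For $\sigma=\xi^a$, the vectors $x_\ell-a$ and $y_\ell-a$ are orthogonal to $a$, and by Lemma 2 they have length at most $\sqrt{3\eta}$. This has two consequences. First, $\langle x_\ell,y_\ell\rangle\ge1-3\eta$, so $\xi^a\in T_k^a$. Second, $|\langle\xi^a,\xi^b\rangle|\le\sqrt{3\eta}\,N$ for $b\ne\pm a$, so $d(\xi^a,\xi^b)\ge2N/5$ for all $b\ne a$.

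A configuration at distance $[\delta N]$ from $\xi^a$ is therefore at distance at least $[\delta N]\ge\delta N/2$ from every $\xi^b$. By (2.7) it satisfies $\Delta\ge4995\eta$. On $T_k^a$, by contrast, $\Delta\le2(1+\kappa)t_k\le1500\eta$, and (2.7) gives $d(\sigma,\xi^a)\le\delta N/2$. Thus

$$h(\xi^a,\delta)-H(\sigma)\ge3000\eta N\quad\text{for }\sigma\in T_k^a,\qquad\text{and}\qquad\xi^a\in T_k^a\subset U^a. \tag{2.10}$$

This proves (i). ∎

For (ii) we decouple the modules. For $|v|\le2$ let

$$F_v(\sigma)=F(\sigma)-\kappa|\bar x-v|^2=\frac1n\sum_\ell E_\ell(\sigma)-\kappa|v|^2,\qquad E_\ell=\langle x_\ell,y_\ell\rangle+2\kappa\langle v,x_\ell\rangle. \tag{2.11}$$

Here $E_\ell$ depends only on module $\ell$, and $|E_\ell|\le2$ on $\mathcal G$. By (2.4), optimizing the leaves replaces $\langle x_\ell,y_\ell\rangle$ by $\Phi(x_\ell)$, up to a small error.

Later we shall need other functions in place of $\Phi$. Call a deterministic function $\Psi:\mathbb R^m\to\mathbb R$ *admissible* if it is convex, 4-Lipschitz, invariant under permutations and sign changes of the coordinates, and satisfies, for $x\in Z$,

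$$\Psi(x)\le1-\lambda(1-|x|_\infty)+3\eta,\qquad\Psi(x)\ge1\ \text{ if }|x|_\infty=1. \tag{2.12}$$

By Lemma 2, $\Phi$ is admissible. Set

$$\psi_v(x)=\Psi(x)+2\kappa\langle v,x\rangle,\qquad g_\ell(v)=\max_{x\in X_\ell}\psi_v(x).$$

**Proposition 4.** Let $\Psi$ be admissible. With probability tending to one, the following holds for all $|v|\le2$ and all $a\in A$ nearest to $v$. There are $x'_\ell\in X_\ell$, $\ell=1,\dots,n$, such that

$$1-\langle a,x'_\ell\rangle\le\frac{|v-a|^2}{50}+302\eta\quad\text{for all }\ell, \tag{2.13}$$

$$\frac1n\sum_\ell\big[g_\ell(v)-\psi_v(x'_\ell)\big]\le C\theta. \tag{2.14}$$

It is essential that the right side of (2.14) contains no term of order $\eta$.

We record a consequence of (2.13). Suppose that $\sigma\in T_j$ with $j\ge0$, and that $|v-\bar x(\sigma)|\le n^{-1/2}$. By Lemma 2, the squared distance from $\bar x$ to $A$ is at most $2t_j+3\eta$. Hence $|v-a|^2\le4t_j+7\eta$, and

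$$1-\langle a,x'_\ell\rangle\le0.08\,t_j+303\eta\le t_{j+1}. \tag{2.15}$$

*Proof of Theorem 1(ii).* We work on the intersection of $\mathcal G$ with the event of Proposition 4 for $\Psi=\Phi$. Let $\sigma\in T_j$, let $v=\bar x(\sigma)$, and let $a$ be nearest to $v$.

Define $\sigma'$ by letting the hubs of module $\ell$ realize $x'_\ell$ and letting its leaves maximize $\langle x'_\ell,y_\ell\rangle$. By (2.4), (2.15) and $\Phi(x)\ge|x|_\infty$, this maximum is at least $1-t_{j+1}-\eta$. Hence $\sigma'\in T_{j+1}^a$. Again by (2.4),

$$E_\ell(\sigma')-E_\ell(\sigma)\ge-\big[g_\ell(v)-\psi_v(x'_\ell)\big]-Cn^{-1/2}. \tag{2.16}$$

Change $\sigma$ into $\sigma'$ one spin at a time, completing each module before starting the next. Let $\tau$ be any configuration on this path. The brackets in (2.16) are nonnegative, so by (2.14) the completed modules have together lowered $F_v$ by at most $C\theta$. The unfinished module lowers it by at most $4/n$. Since $F\ge F_v$, with equality at $\sigma$,

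$$F(\tau)\ge F_v(\tau)\ge F_v(\sigma)-C\theta=F(\sigma)-C\theta.$$

Starting from an arbitrary $\sigma\in T_0$, perform $k$ such sweeps. After the first, $a$ is the unique point nearest to $\bar x$, so the same $a$ is used throughout. The path ends in $T_k^a\subset U^a$, and $F\ge F(\sigma)-kC\theta$ along it. By (2.1) this is (1.5). ∎

## 3. THE RESPONSE OF THE MODULES TO A FIELD

We now prove Proposition 4. Only the hubs are involved. For $a\in A$ let

$$g_\ell^a(v)=\max\{\psi_v(x):\ x\in X_\ell,\ \langle a,x\rangle\ge3/4\},\qquad\gamma^a(v)=\mathbb Eg_1^a(v).$$

The set in this maximum contains $x_\ell^a:=x_\ell(\xi^a)$, so it is never empty. Recall that $X_1\subset Z$ with probability at least $1-2N^{-2}$, and note that $|x|\le\sqrt m$ always holds on $X_1$.

The first lemma says that a module always responds with a nearly pure state.

**Lemma 5.** On $\mathcal G$, for all $|v|\le2$ and all $\ell$, we have $g_\ell(v)=\max_ag_\ell^a(v)$. Moreover, for every $a$, any point $x$ attaining $g_\ell^a(v)$ satisfies

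$$1-\langle a,x\rangle\le|v-a|^2/50+302\eta. \tag{3.1}$$

*Proof.* Suppose that $x\in X_\ell$, that $a$ is nearest to $x$, and that $\psi_v(x)\ge\psi_v(x_\ell^a)$. Put $t=1-\langle a,x\rangle$ and $s=|v-a|$. Since $\langle a,x-x_\ell^a\rangle=-t\le0$, Lemma 2 gives

$$\langle v,x-x_\ell^a\rangle\le s\,|x-x_\ell^a|\le2s\sqrt{2t+3\eta}.$$

Together with (2.12) this yields

$$\lambda t\le3\eta+4\kappa s\sqrt{2t+3\eta}\le3\eta+\frac\lambda4(2t+3\eta)+\frac{16\kappa^2s^2}{\lambda}.$$

With $\lambda=1/50$ and $\kappa=1/2000$, we obtain (3.1).

A point attaining $g_\ell^a(v)$ meets these assumptions, by Lemma 2. So does a point $x$ attaining $g_\ell(v)$, if $a$ is chosen nearest to $x$. In that case $s\le3$ gives $t\le9/50+302\eta<1/4$, and hence $g_\ell(v)=g_\ell^a(v)$. ∎

We cannot compute $\gamma^a(v)$, which is the ground-state energy of a disordered system. A reflection argument nevertheless identifies the best $a$.

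**Lemma 6.** If $|v|\le2$ and $a$ is nearest to $v$, then $\gamma^b(v)\le\gamma^a(v)+\theta$ for all $b\in A$.

*Proof.* Let $b\ne a$, and let $Q$ be the reflection in the hyperplane orthogonal to $a-b$. It exchanges $a$ and $b$ and is a signed permutation of the coordinates. Thus $\Psi\circ Q=\Psi$, and $QX_1$ has the same law as $X_1$. Consequently

$$\gamma^a(v)=\mathbb E\max\{\Psi(x)+2\kappa\langle v,Qx\rangle:\ x\in X_1,\ \langle b,x\rangle\ge3/4\}. \tag{3.2}$$

Now

$$\langle v,Qx\rangle-\langle v,x\rangle=\frac{2\,\langle v,a-b\rangle\,\langle x,b-a\rangle}{|a-b|^2}.$$

The first factor in the numerator is nonnegative by the choice of $a$. If $X_1\subset Z$, the second is nonnegative for every $x$ in (3.2), because $b$ is then nearest to $x$. In this case the maximum in (3.2) is at least $g_1^b(v)$.

Otherwise the maximum is at least $g_1^b(v)-8\kappa\sqrt m$. Therefore $\gamma^b(v)-\gamma^a(v)\le\sqrt m\,N^{-2}\le\theta$. ∎

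It remains to replace the $g_\ell^a$ by their means, uniformly in the field and in the choices made by the modules.

**Lemma 7.** With probability tending to one, for all $|v|\le2$ and all $(a_1,\dots,a_n)\in A^n$,

$$\Big|\frac1n\sum_\ell\big[g_\ell^{a_\ell}(v)-\gamma^{a_\ell}(v)\big]\Big|\le C\theta. \tag{3.3}$$

*Proof.* Fix $v$ and $(a_\ell)$. For $i\in W_\ell$ put $\tilde\xi_i=\xi_i^{a_\ell}\xi_i$ and $\tau_i=\xi_i^{a_\ell}\sigma_i$. Then $\langle a_\ell,\tilde\xi_i\rangle=1$, and the remaining $nK(m-1)$ coordinates of the $\tilde\xi_i$ are independent uniform signs. We have $x_\ell=K^{-1}\sum_{i\in W_\ell}\tau_i\tilde\xi_i$. The constraint in $g_\ell^{a_\ell}$ becomes $K^{-1}\sum_{i\in W_\ell}\tau_i\ge3/4$, which does not involve these signs.

Hence $G=n^{-1}\sum_\ell g_\ell^{a_\ell}(v)$ is a convex function of the signs, regarded as real variables. The function $\psi_v$ is 5-Lipschitz, and $x_\ell$ is a $K^{-1/2}$-Lipschitz function of the variables of module $\ell$. By the Cauchy–Schwarz inequality, $G$ is $5(nK)^{-1/2}$-Lipschitz.

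Talagrand's inequality [19] states that a convex $L$-Lipschitz function of independent uniform signs deviates from its mean by more than $s$ with probability at most $Ce^{-s^2/CL^2}$. Thus, for $B>0$,

$$\mathbb P\big[|G-\mathbb EG|>B\theta\big]\le C\exp\{-B^2(n\ln K+K\ln n)/C\}.$$

Let $\mathcal N$ be an $n^{-1/2}$-net of the ball $|v|\le2$, contained in that ball, with

$$|\mathcal N|\le(5\sqrt n)^m. \tag{3.4}$$

Since $m\le K$, we have $|A^n\times\mathcal N|\le\exp\{C(n\ln K+K\ln n)\}$. A union bound with a large numerical $B$ gives (3.3) for all $v\in\mathcal N$.

On $\mathcal G$, each $g_\ell^a$ is 1-Lipschitz in $v$. So is $\gamma^a$, because $2\kappa\,\mathbb E\max_{X_1}|x|\le2\kappa(2+2\sqrt m\,N^{-2})\le1$. As $n^{-1/2}\le\theta$, the bound extends to the whole ball. ∎

*Proof of Proposition 4.* Let $x'_\ell$ attain $g_\ell^a(v)$. Lemma 5 gives (2.13), and it provides $a_\ell$ with $g_\ell(v)=g_\ell^{a_\ell}(v)$. Apply Lemma 7, then Lemma 6, then Lemma 7 again:

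$$\frac1n\sum_\ell g_\ell(v)\le\frac1n\sum_\ell\gamma^{a_\ell}(v)+C\theta\le\gamma^a(v)+C\theta\le\frac1n\sum_\ell g_\ell^a(v)+C\theta.$$

This is (2.14). ∎

## 4. THE DYNAMICS AT LOW TEMPERATURE

Theorem 1 alone does not imply Theorem 2(i), since at fixed temperature there could be barriers of entropic origin. We therefore repeat the sweeps at the level of measures. The Gibbs measure will be compared with a mixture of product measures, in the spirit of the decomposition method of [15].

Assume $\beta\ge1/\eta$, which by (2.9) defines $c_3$. Put

$$\beta'=\frac{\beta}{1+\kappa},\qquad\omega=e^{\beta'NF}=e^{-\beta H},\qquad\omega_v=e^{\beta'NF_v}\le\omega.$$

Let $\pi$ and $\pi_v$ be the probability measures proportional to $\omega$ and $\omega_v$. For a weight $w$, write $w(f)=\sum_\sigma w(\sigma)f(\sigma)$ and

$$\mathcal D_w(f)=\sum_{\{\sigma,\sigma'\}:\,d(\sigma,\sigma')=1}\min\{w(\sigma),w(\sigma')\}\,(f(\sigma)-f(\sigma'))^2.$$

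This expression is increasing in $w$, and $\mathcal D_\pi$ is the Dirichlet form of the dynamics.

Summing over the leaves produces the functions

$$\varphi(s)=\frac1b\ln(2\cosh bs),\qquad\Psi(x)=\mathbb E\varphi(\langle x,\xi_1\rangle),\qquad\text{where } b=\frac{\beta'N}{nR}\ge\frac\beta2.$$

The function $\varphi$ is convex and 1-Lipschitz, and $|s|\le\varphi(s)\le|s|+2\eta$. By (2.5), $\Psi$ is admissible. In this section we assume $\mathcal G$, the conclusion of Proposition 4 for this $\Psi$, and (2.2) for this $\varphi$ and all the sets $V_\ell$. These hold together with probability tending to one.

**Lemma 8.** Let $j\ge0$. If $|v|\le2$ and $|v-\bar x(\sigma)|\le n^{-1/2}$ for some $\sigma\in T_j$, then $\pi_v(T_{j+1})\ge e^{-C\beta\theta N}$.

*Proof.* Fix the spins of all hubs. The sum of $\omega_v$ over the spins of the leaves equals

$$\exp\Big\{\beta'N\Big(\frac1n\sum_\ell\Big[\frac1R\sum_{i\in V_\ell}\varphi(\langle x_\ell,\xi_i\rangle)+2\kappa\langle v,x_\ell\rangle\Big]-\kappa|v|^2\Big)\Big\}.$$

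Each square bracket differs from $\psi_v(x_\ell)$ by at most $Cn^{-1/2}$. There are $2^{nK}\le e^{N/n}$ hub configurations. By (2.14), a hub configuration realizing $(x'_\ell)$ therefore has $\pi_v$-probability at least $e^{-C\beta\theta N}$. It satisfies (2.15).

Condition on this hub configuration. The leaves then have weights proportional to $e^{\beta'NY}$, where $Y=n^{-1}\sum_\ell\langle x'_\ell,y_\ell\rangle$. As in Section 2, $\max Y\ge1-t_{j+1}-\eta$. The conditional probability that $Y<1-2t_{j+1}$ is thus at most $2^Ne^{-399\beta'\eta N}\le1/2$. ∎

**Lemma 9.** For every function $f$ and every $j\ge0$,

$$\omega(f^2\mathbf 1_{T_j})\le e^{C\beta\theta N}\big[\mathcal D_\omega(f)+\omega(f^2\mathbf 1_{T_{j+1}})\big]. \tag{4.1}$$

*Proof.* By (2.11), $\pi_v$ is a product over the modules. In each factor, the ratio of the largest to the smallest probability is at most $e^{4\beta N/n}$. The uniform measure on a discrete cube satisfies $\operatorname{Var}f\le\mathcal D(f)$. Comparing each factor with the uniform measure, and using the tensorization of the variance, we get

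$$\operatorname{Var}_{\pi_v}f\le e^{4\beta N/n}\,\mathcal D_{\pi_v}(f).$$

For any set $T$ we have $\pi_v(f)^2\,\pi_v(T)\le2\operatorname{Var}_{\pi_v}f+2\pi_v(f^2\mathbf 1_T)$. Hence

$$\pi_v(f^2)\le\frac3{\pi_v(T)}\big[\operatorname{Var}_{\pi_v}f+\pi_v(f^2\mathbf 1_T)\big].$$

Take $T=T_{j+1}$ and $v$ as in Lemma 8. Multiplying by the total mass of $\omega_v$ and using $\omega_v\le\omega$ gives

$$\omega_v(f^2)\le e^{C\beta\theta N}\big[\mathcal D_\omega(f)+\omega(f^2\mathbf 1_{T_{j+1}})\big]. \tag{4.2}$$

For each $\sigma\in T_j$ there is such a $v$ in the net $\mathcal N$, and for this $v$ we have $\omega(\sigma)\le e^{\beta N/n}\omega_v(\sigma)$ by (2.11). Sum (4.2) over these points. By (3.4) and $N\ge n^2K$, their number is at most $e^{CN/n}$. ∎

*Proof of Theorem 2.* Iterating (4.1) for $j=0,\dots,k-1$ shows that

$$\mathcal D_\pi(f)\ge\Lambda\,\pi(f^2),\qquad\Lambda=e^{-C_\delta\beta\theta N},$$

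for every $f$ that vanishes on $T_k$. The semigroup of the dynamics killed on $T_k$ thus has norm at most $e^{-\Lambda t}$ in $L^2(\pi)$. Since $|F|\le2$, we have $\pi(\sigma)\ge2^{-N}e^{-4\beta N}$. Starting from $\sigma$, the probability of avoiding $T_k$ up to time $t$ is therefore at most

$$\pi(\sigma)^{-1/2}e^{-\Lambda t}\le e^{3\beta N-\Lambda t}.$$

Take $t=4\beta N/\Lambda$. As $\theta N\ge N^{3/4}$, the factor $4\beta N$ can be absorbed by increasing $C_\delta$. Since $T_k\subset\bigcup_aU^a$ by (2.10), this proves (i).

For (ii), let $\mathcal S$ be the sphere of radius $[\delta N]$ around $\xi^a$. The total jump rate is at most $N$, so the stationary process visits $\mathcal S$ during $[0,t]$ with probability at most $(1+Nt)\pi(\mathcal S)$. Starting from $\sigma\in U^a$, the probability of such a visit is at most

$$(1+Nt)\frac{\pi(\mathcal S)}{\pi(\sigma)}\le(1+Nt)\,2^Ne^{-\beta\varepsilon N}.$$

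For $t=e^{\beta\varepsilon N/2}$ this is less than $e^{-N}$, because $\beta\varepsilon\ge1000$. ∎

## 5. OTHER ARCHITECTURES

The graph $G_{n,K}$ is both sparse and very inhomogeneous. We examine the role of each feature.

Consider first a graph without hubs. Divide $N=nK$ neurons into groups $W_1,\dots,W_n$ of size $K$, and put $\varepsilon_{ij}=1$ within each group. Join neurons of different groups independently with probability $q$, where $q/(1-q)=\kappa/n$. The graph is independent of the patterns. In (1.1) let $p$ be the expected density, so that $pN=(1-q)(1+\kappa)K$. Under (1.4), all degrees are $(1+o(1))pN$ with probability tending to one.

**Theorem 3.** After decreasing $c_1$ if necessary, Theorem 1 holds for this graph with two changes. In (ii), $\xi^a$ is any signed pattern closest to $\sigma$ in Hamming distance, and (1.5) is replaced by

$$H\le H(\sigma)+C_\delta\theta N+C\Big(\frac m{pN}\Big)^{1/2}N. \tag{5.1}$$

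In particular, the energy rises by only $o(N)$ if $m=o(pN)$.

*Proof.* Let $\bar H$ be the average of $H$ over the graph. It has the form (2.1) with $y_\ell=x_\ell$. Define $\mathcal G$ using the sets $W_\ell$ only. Lemma 3 and (2.10) then hold for $\bar H$, with the same proofs.

Let $\Psi(x)=|x|^2$ for $|x|\le2$ and $\Psi(x)=4|x|-4$ otherwise. This function is admissible by (2.5), and now $E_\ell=\psi_v(x_\ell)$ exactly on $\mathcal G$. Section 3 made no use of the leaves, so Proposition 4 applies. The configuration realizing $(x'_\ell)$ lies in $T_{j+1}^a$, since $|x'_\ell|^2\ge1-2t_{j+1}$. The sweeps of Section 2 therefore give (1.5) for $\bar H$, along a path ending in $T_k^a$.

It remains to compare $H$ with $\bar H$. Condition on patterns in $\mathcal G$ and put $J_{ij}=\langle\xi_i,\xi_j\rangle$. Then $|J_{ij}|\le m$ and

$$\sum_{i,j}J_{ij}^2=N^2\sum_\mu|\bar x(\xi^\mu)|^2\le4mN^2.$$

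For fixed $\sigma$, the quantity $pN(\bar H-H)/2$ is the sum of the independent centered variables $(\varepsilon_{ij}-q)J_{ij}\sigma_i\sigma_j$ over pairs $i<j$ in different groups. These are bounded by $m$, and their total variance is at most $4qmN^2\le mKN$. By Bernstein's inequality, the modulus of the sum exceeds $CN(\sqrt{mK}+m)$ with probability at most $2e^{-N}$.

A union bound over $\sigma$ gives

$$\max_\sigma|H-\bar H|\le CN(m/pN)^{1/2}$$

with probability tending to one. This yields (5.1). For small $c_1$ the error is at most $\eta N$, so the margin in (2.10) preserves $\xi^a\in T_k^a\subset U^a$. ∎

The last term in (5.1) is the noise of the random synapses between modules. In $G_{n,K}$ the synapses between modules are concentrated on a vanishing fraction of the neurons, which can then be completely connected, and this term disappears. We do not know whether a regular graph can satisfy both conclusions of Theorem 1 at linear load, with an energy rise of $o(N)$ in (ii).

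We turn to sparsity. The argument used in [2, 16] for mixed memories adapts to every graph whose degrees are all of order $N$.

**Theorem 4.** For every $\rho\in(0,1]$ there are $\alpha,\varepsilon'>0$ and $\delta'\in(0,1/20]$ with the following property. Consider any sequence of deterministic graphs with all degrees at least $\rho N$, and let $3\le m\le\alpha N$. With probability tending to one, there is a barrier of height $\varepsilon'N$ and radius $\delta'$ around $\zeta=\operatorname{sign}(\xi^1+\xi^2+\xi^3)$.

By Hoeffding's inequality, $\zeta$ is at distance at least $(1/4-o(1))N$ from all the $\xi^a$, with probability tending to one. Every path from $\zeta$ to a set $U^a$ must then cross this barrier, so Theorem 1(ii) fails on such graphs.

*Proof.* Put $z_i^\mu=\zeta_i\xi_i^\mu$. Reversing the spins of $\zeta$ on a set $I$ of size $[\delta'N]$ changes the energy by

$$\frac4{pN}\sum_\mu S_I^\mu,\qquad S_I^\mu=\sum_{i\in I}\sum_{j\notin I}\varepsilon_{ij}z_i^\mu z_j^\mu.$$

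For $\mu\le3$, the $z_j^\mu$ are independent in $j$ and have mean $1/2$. Also $z_i^1+z_i^2+z_i^3\ge1$. By Hoeffding's inequality, with probability tending to one, $|\sum_j\varepsilon_{ij}(z_j^\mu-\frac12)|\le N^{2/3}$ for all $i$ and all $\mu\le3$. If $\delta'\le\rho/20$, it follows that for all $I$

$$\sum_{\mu\le3}S_I^\mu\ge|I|\Big(\frac{\rho N}2-3N^{2/3}-3\delta'N\Big)\ge\frac{\rho N|I|}4.$$

For $\mu>3$, the $z_i^\mu$ are independent uniform signs. Let $B$ be the $I\times I^c$ block of $(\varepsilon_{ij})$, and let $s=(2\sqrt{\delta'}N)^{-1}$, so that $s^2\operatorname{tr}B^TB\le1/4$. As in Lemmas 1 and 2 of [2], the bound $\cosh u\le e^{u^2/2}$ allows us to replace the signs by standard Gaussians. This gives

$$\mathbb Ee^{-sS_I^\mu}\le\det(1-s^2B^TB)^{-1/2}\le e^{s^2\operatorname{tr}B^TB}\le e^{1/4}.$$

Using $|I|\ge\delta'N/2$ and a union bound, we obtain

$$\mathbb P\Big[\exists I:\ \sum_{\mu>3}S_I^\mu\le-\frac{\rho N|I|}8\Big]\le\exp\Big\{N\Big(\delta'\ln\frac e{\delta'}-\frac{\rho\sqrt{\delta'}}{32}+\frac\alpha4\Big)\Big\}.$$

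Choose $\delta'$ so small that also $\delta'\ln(e/\delta')\le\rho\sqrt{\delta'}/128$, and let $\alpha=\rho\sqrt{\delta'}/32$. The right side then tends to zero. Outside the exceptional events, $\sum_\mu S_I^\mu\ge\rho N|I|/8$ for all $I$. Since $p\le1$, the theorem follows with $\varepsilon'=\rho\delta'/4$. ∎
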